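# The Price of Rule Reduction in Free-Order Fuzzy $H_\infty$ Filtering for Time-Delay Systems with Mismatched Premise Membership Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mismatched premise design lets a fuzzy $H_\infty$ filter use $c$ rules when the Takagi–Sugeno plant has $p$. This paper determines the worst-case cost of doing so. The plants are robustly stable, have a time-varying delay of rate below one, and have rules that differ only in the state and delayed-state matrices. The premise is measured and may vary arbitrarily fast. The filter memberships are static functions of it, and the filter order is free.

Suppose the rules differ from a common model by matrices of norm at most one and rank at most $r$. Then any fuzzy filter can be replaced by a $c$-rule filter at a loss in attenuation level of order
$$\min\Big\{1,\sqrt{r\ln(2p/c)/c}\Big\},$$
times a factor determined by gains of the plant and the given filter. This rate is sharp for all $r$ and all $c\le p/2$. For fixed rank, gains and loss, $O(\ln p)$ rules therefore suffice. Designs certified by a constant quadratic storage function cannot achieve this: on one plant with $r=1$ they need $(1-\gamma^2)p$ rules for level $\gamma$, whatever their order. The saving in rules is paid for in filter order, and we show that a large order can be unavoidable.

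## 1. Introduction

Takagi–Sugeno (T-S) models are a standard tool for filtering nonlinear systems with delay. Lin et al. (2008) gave a delay-dependent $H_\infty$ design by linear matrix inequalities (LMIs). Zhang et al. (2009) and Huang et al. (2011) relaxed its conditions. In these designs the filter inherits all the rules of the plant, whose number can grow exponentially with the number of premise variables.

Imperfect premise matching (Lam and Narimani, 2009) removes this requirement. Ma et al. (2022) applied it to $H_\infty$ filtering with time-varying delay, so that the designer selects both the membership functions and the rule count of the filter. They keep the leading Lyapunov matrix constant to avoid bounds on membership rates. However, their conditions are only sufficient. They do not say how much attenuation must be lost when rules are removed, or how the remaining memberships should be chosen.

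The closest work on those questions reduces the *model*. Yam et al. (1999), Taniguchi et al. (2001) and Kwiatkowski and Werner (2008) approximate a rule base or a scheduling dependence by a smaller one. That helps only when the local models lie near a low-dimensional family. Limits on estimation with several models have also been studied (Kjellqvist, 2023), but for a fixed unknown model and with no constraint on rules.

This paper shows that a filter can need exponentially fewer rules than any accurate approximation of the local models. Its memberships only have to *distinguish* different blends of those models. The relevant quantity is therefore a Gelfand width, as in the work of Kashin (1977) and Garnaev and Gluskin (1984) that underlies compressed sensing (Donoho, 2006).

We treat robustly stable plants with common input and output matrices and no bound on membership rates, and filters of free order with static memberships. In this setting:

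- Theorems 1 and 2 compress any fuzzy filter to $c$ rules, with the loss stated in the abstract.
- Theorem 3 shows that no choice of memberships and no filter order improves the worst-case rate when $c\le p/2$.
- Theorem 4 shows that designs with a constant quadratic certificate, including those of Ma et al. (2022), can need exponentially more rules than necessary.
- Theorem 5 shows that compression to $O(\ln p)$ rules can force the order up to $\sqrt p$, even for a plant of polylogarithmic order.

Section 2 states the problem and two known lemmas. Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the $L_2[0,\infty)$ norm of a signal. The probability simplex in $\mathbb R^p$ is $\Delta_p$, with vertices $\mathbf e_i$. A matrix is *stochastic* if its columns are probability vectors.

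**Plant Rule $i$** $(i=1,\dots,p)$. IF the premise $\psi(t)$ is $\mathcal M^i$, THEN
$$\dot x=A_ix+A_{\tau i}x_\tau+Bw,\qquad y=Cx+C_\tau x_\tau+Dw,\qquad z=Ex+E_\tau x_\tau .$$
Here $x_\tau(t)=x(t-\tau(t))$ and $y(t)\in\mathbb R^{n_y}$. The delay is continuously differentiable and unknown to the filter. It satisfies $0\le\tau\le h$ and $\dot\tau\le\rho$, where $0\le\rho<1$.

Put $X=(x,x_\tau)$, $\mathbf A_i=[A_i\ \ A_{\tau i}]$, $\mathbf C=[C\ \ C_\tau]$ and $\mathbf E=[E\ \ E_\tau]$. The blended plant is
$$\dot x=\mathbf A(\phi)X+Bw,\qquad y=\mathbf CX+Dw,\qquad z=\mathbf EX,\tag{1}$$
where $\mathbf A(\phi)=\sum_i\phi_i\mathbf A_i$. Every measurable membership signal $\phi(t)\in\Delta_p$ is admissible. Fix any centre $\mathbf A_0$ and write
$$S_i=\mathbf A_i-\mathbf A_0,\qquad S(v)=\sum_iv_iS_i\quad(v\in\mathbb R^p).$$
If only $r$ state equations are nonlinear, the centre can be chosen so that every $S_i$ has rank at most $r$.

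**Assumption 1.** The plant is exponentially stable, uniformly in $\phi$ and $\tau$.

Let $g$ be a constant such that $\|X\|\le g\|u\|$ for every solution of $\dot x=\mathbf A(\phi)X+u$ with zero initial data.

**Filter Rule $j$** $(j=1,\dots,c)$. IF $\psi(t)$ is $\mathcal N^j$, THEN $\dot x_f=A_{fj}x_f+B_{fj}y$ and $z_f=C_{fj}x_f$.

The blended filter is
$$\dot x_f=\sum_{j=1}^cn_j(\phi)\,(A_{fj}x_f+B_{fj}y),\qquad z_f=\sum_{j=1}^cn_j(\phi)\,C_{fj}x_f,\tag{2}$$
where $n:\Delta_p\to\Delta_c$ is any Borel map and the order $\dim x_f$ is arbitrary. Our lower bounds use only $p$ premise values at which a single plant rule fires, so they also cover static functions of $\psi$ itself. They do not cover memberships that have memory or depend on time, $y$ or $x_f$.

**Fuzzy $H_\infty$ filter issue.** Filter (2) *attains level $\gamma$* if the following hold.

1. It is exponentially stable, uniformly in $\phi$.
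2. For zero initial data and all admissible $\phi,\tau$, all $w\in L_2$ and all $T>0$,
$$\int_0^T|z-z_f|^2dt\le\gamma^2\int_0^T|w|^2dt.$$

By causality it suffices to prove the second condition for $T=\infty$.

We are given a *reference filter* of the form (2), of order $n_f$ and with any number of rules, that attains level $\gamma$. The question is which levels remain attainable with $c$ rules. Let $\kappa$ bound the $L_2$ gain of the reference filter from $y$ to $z_f$, uniformly in $\phi$, and put
$$K=g^2\|B\|\,\big(\|\mathbf E\|+\kappa\|\mathbf C\|\big).\tag{3}$$

Two published results will be used.

**Lemma 1** (Carl and Pajor, 1988). There is an absolute constant $a_0$ with the following property. For vectors $s_1,\dots,s_p$ of norm at most $R$ in a Hilbert space and $1\le c\le p$, there is a subspace $\mathcal V\subset\mathbb R^p$ of codimension less than $c$ such that
$$\Big|\sum_iv_is_i\Big|\le a_0R\sqrt{\frac{\ln(2p/c)}{c}}\;\|v\|_1\qquad(v\in\mathcal V).$$

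**Lemma 2** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). A list of $M\ge k$ real polynomials of degree at most $\delta$ in $k$ variables takes at most $(8e\delta M/k)^k$ sign patterns in $\{-1,0,1\}^M$.

## 3. Main Results

We first show that the plant hardly notices fast averaging of its memberships. Let $\Lambda_\mu$ be the lag $\mu/(s+\mu)$ started from rest; its $L_2$ gain is one. Define $\bar\phi(t)\in\Delta_p$ by
$$\dot{\bar\phi}=\lambda(\phi-\bar\phi),\qquad\bar\phi(0)=\mathbf e_1 .$$

**Lemma 3.** Let Assumption 1 hold and $\lambda\ge\mu\ge1$. Let $X$ and $\bar X$ be the responses of (1) from rest to $(\phi,w)$ and $(\bar\phi,\Lambda_\mu w)$, with the same delay. Then
$$\|X-\Lambda_\mu X\|+\|X-\bar X\|=O(\mu^{-1/2}+\mu/\lambda)\,\|w\|,$$
uniformly in $\phi$, $\tau$ and $w$.

*Proof.* By Assumption 1, $\|X\|$ and $\|\dot x\|$ are $O(\|w\|)$. Extend $\tau$ as a constant to negative times. The map $\vartheta(t)=t-\tau(t)$ has derivative at least $1-\rho$. Hence $\|u_\tau\|\le(1-\rho)^{-1/2}\|u\|$ for every $u$ that vanishes at negative times.

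For $\delta>0$, the Cauchy–Schwarz inequality gives
$$|x_\tau(t)-x_\tau(t-\delta)|^2\le(h+\delta)\int_{\vartheta(t-\delta)}^{\vartheta(t)}|\dot x|^2 .$$
Each point belongs to this interval of integration for a set of $t$ of length $\delta$. Together with $\|x-x(\cdot-\delta)\|\le\delta\|\dot x\|$, this yields
$$\|X-X(\cdot-\delta)\|\le\sqrt{\delta(h+2\delta)}\,\|\dot x\|.$$
Put $\tilde X=\Lambda_\mu X$. Integrating against $\mu e^{-\mu\delta}d\delta$ gives $\|X-\tilde X\|=O(\mu^{-1/2})\|w\|$.

Next put $u=\lambda^{-1}S(\bar\phi)\tilde X+\mu^{-1}B\Lambda_\mu w$. Then $u(0)=0$, $\|u\|=O(\mu^{-1})\|w\|$, and
$$\dot u=S(\phi-\bar\phi)\tilde X+\lambda^{-1}S(\bar\phi)\dot{\tilde X}+B(w-\Lambda_\mu w).$$
So $x-\bar x-u$ solves the state equation with memberships $\bar\phi$ and additive input
$$\mathbf A(\bar\phi)(u,u_\tau)+S(\phi-\bar\phi)(X-\tilde X)-\lambda^{-1}S(\bar\phi)\dot{\tilde X}.$$
Since $\dot{\tilde X}=\mu(X-\tilde X)$, this input has norm $O(\mu^{-1/2}+\mu/\lambda)\|w\|$. The gain bound $g$ completes the proof. ∎

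We will use memberships $n=L\phi$, where $L$ is a stochastic $c\times p$ matrix. What they fail to distinguish is measured by
$$\omega(L)=\max\{\|S(v)\|:\ Lv=0,\ \|v\|_1\le1\}.$$

**Theorem 1.** Let Assumption 1 hold and let a reference filter attain level $\gamma$. Let $L$ be stochastic, and let $\omega,\beta\ge0$ satisfy
$$\|S(v)\|\le\omega\|v\|_1+\beta\|Lv\|_1\qquad\text{whenever }\textstyle\sum_iv_i=0.\tag{4}$$
For every integer $N\ge1$ and every $\eta>0$, there is a $c$-rule filter with memberships $n=L\phi$ and order $(n_f+n_y)\binom{N+c-1}{c-1}$ that attains level
$$\gamma+2K\big(\omega+\beta\sqrt{c/N}\big)+\eta .$$
In particular, every level above $\gamma+2K\omega(L)$ is attainable with these memberships.

*Proof.* The idea is to sample the filter rules at random, decode a plant membership from the samples, and run the reference filter with it. The mean output of this experiment can be approximated by a deterministic filter of the form (2).

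*Step 1: construction.* Place $\Lambda_\mu$ in front of the reference filter. The result has order $n_f+n_y$ and the form
$$\dot u=\mathcal A(\phi)u+\mathcal By,\qquad z_f=\mathcal C(\phi)u,$$
with $\mathcal B$ constant. Its transition matrices have norm at most $M_\mu e^{-\alpha_\mu(t-s)}$ for all membership signals, for some $M_\mu,\alpha_\mu>0$.

Consider $N$ cells, each carrying a label from $\{1,\dots,c\}$. Let $\sigma$ be the vector of label counts; it has $\binom{N+c-1}{c-1}$ possible values. Let $\sigma_0$ be the value for which all labels equal 1. For each $\sigma$ choose
$$\hat\phi_\sigma\in\arg\min_{\phi\in\Delta_p}\|L\phi-\sigma/N\|_1 .$$
Let $P_j$ be the stochastic matrix, indexed by count vectors, of the move "choose a cell uniformly and give it label $j$". Define
$$\begin{aligned}
A_{fj}&=\mathcal D+N\lambda\,(P_j-I)\otimes I,\qquad \mathcal D=\operatorname{diag}_\sigma\mathcal A(\hat\phi_\sigma),\\
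B_{fj}&=\mathbf e_{\sigma_0}\otimes\mathcal B,\qquad C_{fj}=\operatorname{row}_\sigma\,\mathcal C(\hat\phi_\sigma).
\end{aligned}\tag{5}$$

*Step 2: stability and impulse response.* Fix $\phi(\cdot)$. Give the cells independent Poisson clocks of rate $\lambda$. When a clock rings at time $t$, its cell receives an independent label with law $n(t)=L\phi(t)$.

Let $\dot u=\mathcal A(\hat\phi_{\sigma(t)})u$ from time $s$, and let $U(t)$ have blocks $U_\sigma(t)=\mathbb E[1_{\{\sigma(t)=\sigma\}}u(t)]$. Conditioning on the last ring gives
$$U(t)=e^{(\mathcal D-N\lambda I)(t-s)}U(s)+N\lambda\int_s^te^{(\mathcal D-N\lambda I)(t-t')}\sum_jn_j(t')(P_j\otimes I)U(t')\,dt'.$$
Thus $\dot U=\sum_jn_jA_{fj}U$. Every sample path obeys the exponential bound of Step 1. Hence so does every block of the transition matrix of (5), and the filter is uniformly exponentially stable.

The same formula shows that the impulse response of (5) is
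$$k(t,s)=\mathbb E\big[\mathcal C(\hat\phi_{\sigma^s(t)})\,\Phi^s(t,s)\big]\mathcal B .$$
Here $\sigma^s$ is the count process started from $\sigma_0$ at time $s$, and $\Phi^s$ is the transition matrix of $\mathcal A$ along it.

Now let $\sigma(t)$ be the process started at time zero with independent labels of law $L\mathbf e_1$. Write $\hat\phi(t)=\hat\phi_{\sigma(t)}$, and define $\Phi$ and $k^0$ from this process in the same way. Use the same clocks and new labels for $\sigma$ and $\sigma^s$. They then agree from time $s+T_s$ on, where $T_s$ is the wait until every clock has rung. We have
$$\mathbb P(T_s>t)\le Ne^{-\lambda t},\qquad\mathbb ET_s\le N/\lambda .$$
Variation of constants gives
$$\|\Phi^s(t,s)-\Phi(t,s)\|\le2M_\mu^2\sup_\phi\|\mathcal A(\phi)\|\;T_s\,e^{-\alpha_\mu(t-s)}.$$
Therefore
$$\|k(t,s)-k^0(t,s)\|\le M'_\mu N\big(\lambda^{-1}e^{-\alpha_\mu(t-s)}+e^{-\lambda(t-s)}\big),$$
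with $M'_\mu$ independent of $\lambda$ and $\phi$. Let $\hat F$ be the input-output map of the reference filter along the random signal $\hat\phi$. Young's inequality shows that the output of (5) satisfies
$$\big\|z_f-\mathbb E[\hat F\Lambda_\mu y]\big\|\le M''_\mu\,(N/\lambda)\,\|w\|.\tag{6}$$

*Step 3: decoding error.* At each time $t$ the labels are independent with law $L\bar\phi(t)$. Hence $\mathbb E\|\sigma(t)/N-L\bar\phi(t)\|_1^2\le c/N$. The choice of $\hat\phi_\sigma$ gives $\|L(\hat\phi-\bar\phi)\|_1\le2\|\sigma/N-L\bar\phi\|_1$. By (4),
$$\big(\mathbb E\|S(\hat\phi(t)-\bar\phi(t))\|^2\big)^{1/2}\le\varepsilon:=2\omega+2\beta\sqrt{c/N}.\tag{7}$$

*Step 4: attenuation.* Let $\hat X,\hat y,\hat z$ be the response of (1) to $(\hat\phi,\Lambda_\mu w)$, with the same delay. On every sample path, $\|\hat z-\hat F\hat y\|\le\gamma\|w\|$ and
$$z-\hat F\Lambda_\mu y=(\hat z-\hat F\hat y)+\mathbf E(X-\hat X)+\hat F\mathbf C(\hat X-\Lambda_\mu X).$$
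By Lemma 3,
$$\|z-\hat F\Lambda_\mu y\|\le\big(\gamma+O(\mu^{-1/2}+\mu/\lambda)\big)\|w\|+\|\mathbf E(\bar X-\hat X)\|+\kappa\|\mathbf C(\bar X-\hat X)\|.\tag{8}$$

The difference $\bar x-\hat x$ solves the state equation with memberships $\hat\phi$ and input $S(\bar\phi-\hat\phi)\bar X$. Since $\bar X$ is deterministic, (7) gives
$$\mathbb E\|\bar X-\hat X\|\le g\varepsilon\|\bar X\|\le g^2\varepsilon\|B\|\,\|w\|.$$
So the last two terms of (8) have mean at most $K\varepsilon\|w\|$. Take expectations in (8), use convexity of the norm, and add (6). Choosing first $\mu$ and then $\lambda$ large gives level $\gamma+K\varepsilon+\eta$.

Finally, $v-L^+Lv\in\ker L$, where $L^+$ is the pseudoinverse. Hence (4) holds with $\omega=\omega(L)$ and some finite $\beta$. Taking $N$ large proves the last assertion. ∎

**Remark 1.** Filter (5) is deterministic, contains no delay, and has rules that differ only in $A_{fj}$. The equation for $U$ is the familiar first-moment equation of a Markov jump linear system (Costa et al., 2013). Averaging a decoder over samples is the device behind Bernstein polynomials.

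We next choose the memberships.

**Theorem 2.** Let Assumption 1 hold, let a reference filter attain level $\gamma$, and let $\|S_i\|_F\le R$ for all $i$. For $1\le c\le p$ and $\eta>0$, some $c$-rule filter of order at most $(n_f+n_y)c^{4c}$ attains level
$$\gamma+a_1KR\sqrt{\frac{\ln(2p/c)}{c}}+\eta ,$$
where $a_1$ is an absolute constant. If $\|S_i\|\le1$ and $\operatorname{rank}S_i\le r$ for all $i$, some such filter attains level
$$\gamma+a_1K\min\Big\{1,\sqrt{\frac{r\ln(2p/c)}{c}}\Big\}+\eta .\tag{9}$$

*Proof.* With one rule, (4) holds with $\omega=\max_i\|S_i\|$ and $\beta=0$. This settles $c=1$ and the first term of the minimum in (9). The hypotheses of (9) give $\|S_i\|_F\le\sqrt r$, so it remains to prove the first assertion for $c\ge2$.

Put $k=c-1$ and apply Lemma 1 with the Frobenius norm. Shrinking $\mathcal V$ if necessary, write $\mathcal V=\ker G$ for a $k\times p$ matrix $G$ of rank $k$. On $\mathcal V$ we have $\|S(v)\|\le\omega\|v\|_1$, where
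$$\omega=R\min\big\{1,\ a_0\sqrt{\ln(2p/c)/c}\big\}.$$
Choose columns $i_1,\dots,i_k$ of $G$ with the largest absolute determinant, and multiply $G$ on the left by the inverse of that submatrix. These columns become the identity. By Cramer's rule, all entries of $G$ now lie in $[-1,1]$. Define the stochastic matrix
$$L_{ji}=\frac{1+G_{ji}}{2k}\quad(j\le k),\qquad L_{ci}=1-\sum_{j\le k}L_{ji}.$$

If $\sum_iv_i=0$, then $\|Gv\|_1\le2k\|Lv\|_1$. Also $v-\sum_j(Gv)_j\mathbf e_{i_j}\in\mathcal V$. Hence
$$\|S(v)\|\le\omega\|v\|_1+(\omega+R)\|Gv\|_1\le\omega\|v\|_1+4cR\|Lv\|_1 .$$
Apply Theorem 1 with $\beta=4cR$ and $N=c^4$. Then $\beta\sqrt{c/N}=4R/\sqrt c$, and the number of count vectors is at most $(c^4+1)^{c-1}\le c^{4c}$. ∎

**Remark 2.** In (9), the plant order and the delay enter only through $K$. For $K>0$, a loss of $K\varepsilon$ requires only $O(r\varepsilon^{-2}\ln p)$ rules.

For the converse results we use the cascade plants
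$$\dot\xi=-\xi+w,\qquad\dot z=-z+\sum_i\phi_iT_i\,\xi,\qquad y=w,\qquad\|T_i\|\le1 .\tag{10}$$
These have the form (1) with $x=(\xi,z)$, $A_{\tau i}=0$ and $\mathbf C=0$. Taking $\mathbf A_0=[-I\ \ 0]$ gives $\|S(v)\|=\|\sum_iv_iT_i\|$ and $\operatorname{rank}S_i=\operatorname{rank}T_i$.

An additive state input $u$ produces $\|x\|^2\le3\|u\|^2$, so we may take $K\le6/(1-\rho)$. A copy of the plant is a matched filter attaining level zero, and we use it as the reference filter.

**Lemma 4.** Consider (10) and a stochastic matrix $L$. Every filter with $n(\mathbf e_i)=L\mathbf e_i$ for all $i$ has level at least $\omega(L)$. Every level above $2\omega(L)$ is attained by such a filter.

*Proof.* Suppose a filter attains level $\gamma$. Let $Lv=0$ and $\|v\|_1=2$. Since $L$ is stochastic, $\sum_iv_i=0$. So the positive and negative parts $\phi^\pm$ of $v$ lie in $\Delta_p$, and $L\phi^+=L\phi^-$.

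Let the membership signal cycle through the vertices, spending the fraction $\phi_i^\pm$ of each period at $\mathbf e_i$. As the period tends to zero, the coefficients of the plant and filter converge weak-$*$ to their averages. Their states therefore converge uniformly on $[0,T]$, and $z_f$ converges weakly in $L_2[0,T]$.

The averaged filter has memberships $L\phi^\pm$ and input $w$, so its output $\bar z_f$ is the same for both signs. Let $z^\pm$ be the outputs of the averaged plants. Weak lower semicontinuity gives $\|z^\pm-\bar z_f\|\le\gamma\|w\|$ on every $[0,T]$. Thus $\|z^+-z^-\|\le2\gamma\|w\|$. The transfer function from $w$ to $z^+-z^-$ is $\sum_iv_iT_i/(s+1)^2$, so $\|S(v)\|\le2\gamma$. This proves $\gamma\ge\omega(L)$.

For the second assertion, return to (8). For (10) its last two terms equal $\|\bar z-\hat z\|$, which is at most $\|\sum_i(\bar\phi_i-\hat\phi_i)T_i\bar\xi\|$. By (7) this has mean at most $\varepsilon\|w\|$. So Theorem 1 holds with $K$ replaced by 1. ∎

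To obtain the product $r\ln(2p/c)$ in a lower bound, we need sparse matrices of large approximate rank, in the sense of Alon et al. (2013). The following count of sparse words is in the spirit of the encoding argument of Larsen and Nelson (2017).

Split $km$ coordinates into $k$ groups of size $m$. A *word* is a $0/1$ vector with exactly one 1 in each group.

**Lemma 5.** Let $m\ge16$, $p\ge km^2$ and $k\ln m\ge11c$. There is a $p\times km$ matrix whose rows are words and which is not within $1/20$, entrywise, of any matrix of rank at most $c$.

*Proof.* Let $\|\cdot\|_Q$ be the norm on $\mathbb R^{km}$ with unit ball $Q=B_\infty+\sqrt k\,B_2$, where $B_\infty$ and $B_2$ are the $\ell_\infty$ and $\ell_2$ unit balls. Every word has norm at most one.

Call two words *far* if they differ in more than $k/2$ groups. Their difference $u$ then has $d>k$ nonzero entries, all equal to $\pm1$. By duality,
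$$\|u\|_Q\ge\frac{|u|^2}{\|u\|_1+\sqrt k\,|u|}=\frac d{d+\sqrt{kd}}>\frac12 .$$

Fix a subspace $V$ of dimension at most $c$, and take a maximal pairwise far family among the words in $V+Q/20$. Their approximants in $V$ have norm at most $21/20$ and mutual distances above $2/5$. Comparing volumes in $V$ shows that the family has at most $(25/4)^c\le7^c$ members. At most $2^km^{k/2}$ words are not far from a given word. So a uniformly random word lies in $V+Q/20$ with probability at most
$$7^c\,2^k\,m^{-k/2}\le7^cm^{-k/4}.\tag{11}$$

Take a $1/(20\sqrt m)$-net of the operator-norm unit ball of $km\times c$ matrices. By the volume bound it can be chosen with at most $(60\sqrt m)^{kmc}$ members. This is at most $2^{pc}$, because $60\sqrt m\le2^m$ and $km^2\le p$.

Suppose a matrix of words is entrywise within $1/20$ of a matrix of rank at most $c$. The rows of the latter have Euclidean norm at most $\sqrt k+\sqrt{km}/20\le\sqrt{km}$. They can therefore be written as $Ua_i$, with one $km\times c$ matrix satisfying $\|U\|\le1$ and with $|a_i|\le\sqrt{km}$. Replacing $U$ by a nearest member $U'$ of the net moves each row by at most $\sqrt k/20$. Thus all $p$ words lie in $\operatorname{range}U'+Q/20$.

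For $p$ independent uniform words, (11) and a union bound show that this has probability at most $(14^cm^{-k/4})^p$. That is less than one, since $4\ln14<11$. ∎

**Theorem 3.** There is an absolute constant $a_2>0$ with the following property. For all integers $r\ge1$ and $1\le c\le p/2$, there is a $p$-rule plant (10) with $\|S_i\|\le1$ and $\operatorname{rank}S_i\le r$ on which every $c$-rule filter (2), of any order and with any memberships $n(\phi)$, has level at least
$$a_2\min\Big\{1,\sqrt{\frac{r\ln(2p/c)}{c}}\Big\}.$$
Since the matched level is zero and $K\le6/(1-\rho)$, the rate in (9) is sharp.

*Proof.* By Lemma 4, it suffices to bound $\omega(L)$ from below for every stochastic $c\times p$ matrix $L$.

*Case 1: $p\ge2048c$.* Put
$$m=\big\lfloor\sqrt{p/(8c)}\big\rfloor,\quad k_0=\lceil11c/\ln m\rceil,\quad r'=\min\{r,k_0\},\quad s=\lceil k_0/r'\rceil,\quad k=r's .$$
Then $m\ge16$ and $k_0\le k\le2k_0\le8c$, so Lemma 5 provides a matrix $H$.

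Divide the $k$ groups into $r'$ batches of $s$ groups. Let row $l$ of $T_i\in\mathbb R^{r'\times km}$ equal row $i$ of $H/\sqrt s$ on batch $l$, and zero elsewhere. The rows of $T_i$ are orthonormal, so $\|T_i\|=1$ and $\operatorname{rank}T_i\le r$.

Every coordinate of $H^Tv/\sqrt s$ is an entry of $\sum_iv_iT_i$. Hence
$$\|H^Tv\|_\infty\le\sqrt s\,\omega(L)\|v\|_1\qquad(v\in\ker L).$$
By $\ell_1$–$\ell_\infty$ duality, each column of $H$ is within $\sqrt s\,\omega(L)$ of the row space of $L$ in the maximum norm. That space has dimension at most $c$, so Lemma 5 forces $\omega(L)>1/(20\sqrt s)$.

If $k_0\le r$, then $s=1$. Otherwise $k_0\ge2$, and $s\le2k_0/r\le44c/(r\ln m)$. Finally, $\ln m$ is at least an absolute multiple of $\ln(2p/c)$. This gives the bound.

*Case 2: $2c\le p<2048c$.* Here $\ln(2p/c)$ is bounded. Let $r'$ be the largest power of two not exceeding $\max\{1,\min\{r,p/4\}\}$, and put $p'=r'\lfloor p/r'\rfloor\ge3p/4$.

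Let $H$ be the $p'\times p'$ block-diagonal matrix with Hadamard blocks of size $r'$, so that $HH^T=r'I$. For $i\le p'$, form $T_i\in\mathbb R^{r'\times p'}$ by placing the $l$-th nonzero entry of row $i$ of $H$ in row $l$, in its original column. Put $T_i=0$ for $i>p'$. Then $\|T_i\|\le1$ and $\operatorname{rank}T_i\le r$. For $v$ supported on the first $p'$ coordinates, $\|\sum_iv_iT_i\|\ge\|H^Tv\|_\infty$.

The vectors $H^Tv$ with such $v\in\ker L$ form a space of dimension at least $p'-c\ge p'/3$. Its orthogonal projector has a diagonal entry of at least $1/3$. The corresponding column $u=H^Tv$ satisfies $\|u\|_\infty\ge|u|/\sqrt3$. Since $\|v\|_1\le\sqrt{p'/r'}\,|u|$, we obtain $\omega(L)\ge\sqrt{r'/(3p)}$. This is at least an absolute multiple of $\min\{1,\sqrt{r/c}\}$. ∎

We now ask whether the usual LMI method can find these filters. Set $\tau=0$ and $\zeta=(x,x_f)$, and write the filtering system as
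$$\dot\zeta=\bar A(\phi)\zeta+\bar B(\phi)w,\qquad z-z_f=\bar E(\phi)\zeta.$$
Call level $\gamma$ *quadratically certified* if some constant matrix $P\succeq0$ satisfies
$$2\zeta^TP\big(\bar A(\phi)\zeta+\bar B(\phi)w\big)+|\bar E(\phi)\zeta|^2\le\gamma^2|w|^2\qquad\text{for all }\zeta,w,\phi.\tag{12}$$

**Remark 3.** Both design theorems of Ma et al. (2022) rest on the matrix inequality in their Lemma 2, which implies (12). Indeed, evaluate it at the vector $(\zeta,\zeta,\zeta,\zeta,w)$, which represents a constant history. The terms from the integral inequality vanish, the two single-integral weights cancel, and the remaining derivative term is nonnegative. A tighter integral inequality cannot change this, because the integral being estimated is zero on a constant history.

**Theorem 4.** Consider the plant (10) with $\xi\in\mathbb R^p$ and $T_i=\mathbf e_i^T$, and let $1\le c\le p$.

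(a) If a $c$-rule filter (2) of any order has a quadratically certified level $\gamma$, then $\gamma\ge\sqrt{1-c/p}$. When $c$ divides $p$, this is the infimum of the certified levels.

(b) Some $c$-rule filter attains level $O\big(\sqrt{\ln(2p/c)/c}\big)$.

For fixed $0<\gamma<1$, therefore, $O(\ln p)$ rules suffice, while a quadratically certified design needs at least $(1-\gamma^2)p$.

*Proof.* Part (b) is Theorem 2 with $R=1$. For (a), we show that (12) also controls a system with matrix-valued memberships.

Let $L$ have columns $n(\mathbf e_i)$. Let $\Pi$ be the orthogonal projector onto $\ker L$, and let $d=\operatorname{tr}\Pi\ge p-c$. We may assume $d>0$. In $\mathcal H=\mathbb R\oplus\ker L$ define
$$b_i^\pm=\big(p^{-1/2},\ \pm\Pi\mathbf e_i\big),\qquad f=(1,0).$$
We have $\Pi L^T=0$, and the all-ones vector lies in the row space of $L$. Hence
$$\sum_ib_i^\pm b_i^{\pm T}=I,\qquad\text{and}\qquad M_j:=\sum_iL_{ji}\,b_i^\pm b_i^{\pm T}\ \text{ does not depend on the sign.}$$

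Define $W:\mathcal H\to\mathbb R^p$ by $W(a,v)=v$, so that $\|W\|_F^2=d$. Let a subscript $i$ denote evaluation at $\phi=\mathbf e_i$. For either sign, solve the matrix equation
$$\dot Z=\sum_i(\bar A_iZ+\bar B_iW)\,b_ib_i^T,\qquad Z(0)=0,$$
and put
$$\epsilon=\sum_i\bar E_iZ\,b_ib_i^Tf=p^{-1/2}\sum_i\bar E_iZb_i .$$
Apply (12) at vertex $i$ to the pair $(Zb_i,Wb_i)$ and sum over $i$. With the Cauchy–Schwarz inequality this gives
$$\frac d{dt}\operatorname{tr}(Z^TPZ)\le\gamma^2d-\sum_i|\bar E_iZb_i|^2\le\gamma^2d-\epsilon^2 .$$
Thus $\int_0^T(\epsilon^\pm)^2\le\gamma^2dT$ for all $T$.

Split $Z$ into the row blocks $Z_\xi,Z_z,Z_f$. They satisfy
$$\dot Z_\xi=-Z_\xi+W,\qquad\dot Z_z=-Z_z+\sum_i\mathbf e_i^TZ_\xi b_ib_i^T,\qquad\dot Z_f=\sum_j(A_{fj}Z_f+B_{fj}W)M_j,$$
and $\epsilon=Z_zf-\sum_jC_{fj}Z_fM_jf$. The filter term is the same for both signs. Meanwhile $Z_\xi\to W$, so
$$Z_z^\pm f\to\pm p^{-1/2}\sum_i\Pi_{ii}=\pm d/\sqrt p .$$
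Hence $\epsilon^+-\epsilon^-\to2d/\sqrt p$. The triangle inequality in $L_2[0,T]$, with $T\to\infty$, gives $d/\sqrt p\le\gamma\sqrt d$. Therefore $\gamma^2\ge d/p\ge1-c/p$.

Now suppose $c$ divides $p$. Split the plant rules into $c$ equal groups. Let $n_j$ be the total membership of group $j$, let $t_j$ be the average of its vertices, and put $\bar t=\sum_jn_jt_j$. By convexity, $|\phi-\bar t|^2\le1-c/p$. Use the filter
$$\dot\xi_f=-\xi_f+y,\qquad\dot z_f=-z_f+\bar t^{\,T}\xi_f .$$
For $V=(z-z_f)^2+\gamma^2|\xi|^2+M|\xi-\xi_f|^2$, completing squares gives
$$\dot V+(z-z_f)^2-\gamma^2|w|^2\le\big|(\phi-\bar t)^T\xi+\bar t^{\,T}(\xi-\xi_f)\big|^2-\gamma^2|\xi|^2-2M|\xi-\xi_f|^2 .$$
If $\gamma^2>1-c/p$, the right side is nonpositive for large $M$. ∎

**Remark 4.** Testing an LMI on matrix-valued parameters is an idea from matrix convexity (see Helton et al., 2013). Model reduction meets the same barrier on this plant. For any subspace of dimension $c$, the mean squared distance to the $\mathbf e_i$ is $1-c/p$. So every $c$-rule approximation of the matrices $T_i$ has error at least $\sqrt{1-c/p}$.

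For $c=O(\ln p)$, the order in Theorem 2 carries a factor $p^{O(\ln\ln p)}$. The last result shows that a power of $p$ cannot be avoided.

**Theorem 5.** Fix $b>0$. For all large $p$ there is a $p$-rule plant (10), with $\operatorname{rank}S_i=1$ and order $\lceil\ln^3p\rceil+1$, on which every filter (2) with at most $b\ln p$ rules and level $1/2$ has order greater than $\sqrt p$.

*Proof.* Let $d=\lceil\ln^3p\rceil$ and consider the $2^{pd}$ plants with $T_i\in\{\pm d^{-1/2}\}^{1\times d}$. A filter with at most $b\ln p$ rules and order at most $\sqrt p$ can be padded with unused rules and decoupled stable states. So assume it has $c=\lfloor b\ln p\rfloor$ rules and order $q=\lfloor\sqrt p\rfloor$. For large $p$, its matrices and the values $n(\mathbf e_i)$ comprise
$$k=pc+cq(q+d+1)\le3pc\le pd$$
real parameters.

At vertex $i$ the blended filter is stable, with static gain $F_i=-C_fA_f^{-1}B_f$. The entries of $F_i$ have the same signs as those of $-\det(A_f)\,C_f\operatorname{adj}(A_f)B_f$. These are polynomials of degree at most $4q+2$ in the parameters. By Lemma 2, the $pd$ entries of $F_1,\dots,F_p$ take at most $\exp(O(p\ln^2p))$ sign patterns.

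Level $1/2$ implies $|F_i-T_i|\le1/2$. Hence $F_i$ and $T_i$ differ in sign in at most $d/4$ places. By Hoeffding's inequality, one sign pattern is compatible with at most a fraction $e^{-pd/8}$ of the plants. Since $d\ge\ln^3p$, for large $p$ some plant is compatible with none. ∎

## 4. Examples

The following two examples give explicit memberships. All values come from the formulas above.

### 4.1 Example 1

A sector-nonlinearity model with $d$ nonlinear terms has $p=2^d$ rules. Its blended matrix is $\mathbf A_0+\sum_{k=1}^d\theta_kG_k$, where $\theta\in[0,1]^d$ depends linearly on $\phi$. Take
$$n_k=\theta_k/d\quad(k\le d),\qquad n_{d+1}=1-\sum_{k\le d}n_k.$$
Then $\omega(L)=0$. For a plant (1) of this type satisfying Assumption 1, Theorem 1 shows that $d+1$ rules come arbitrarily close to the level of any reference filter.

### 4.2 Example 2

The plant of Theorem 4 has no such linear dependence among its rules. Let $p=q^3$, where $q$ is a prime power. Index the plant rules by the polynomials $f$ of degree at most two over $\mathbb F_q$. Following the sensing matrices of DeVore (2007), use the $c=q^2$ memberships
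$$n_{(a,b)}=\frac1q\sum_{f:\,f(a)=b}\phi_f,\qquad a,b\in\mathbb F_q .$$

Distinct polynomials agree at no more than two points. So $qL^TL$ has unit diagonal and off-diagonal entries in $[0,2/q]$. If $Lv=0$ and $\|v\|_1=1$, the positive and negative parts of $v$ each have mass $1/2$. Therefore
$$0=q|Lv|^2\ge|v|^2-2\cdot\frac2q\cdot\frac14 ,$$
which gives $\omega(L)\le q^{-1/2}$. By Lemma 4, every level above $2/\sqrt q$ is attainable. Table 1 compares this with Theorem 4(a).

**Table 1.** Attainable and quadratically certified levels, with free filter order.

| Plant rules $p$ | Filter rules $c$ | Every level above this is attainable | Infimum of certified levels with $c$ rules | Rules needed to certify the level in column 3 |
|---|---|---|---|---|
| 512 | 64 | $1/\sqrt2$ | 0.935 | at least 256 |
| 4096 | 256 | $1/2$ | 0.968 | at least 3072 |
| 262144 | 4096 | $1/4$ | 0.992 | at least 245760 |

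**Remark 5.** As $q$ grows, the attainable level tends to zero. The best certified level with the same number of rules tends to one, which is the level of the filter $z_f=0$.

## 5. Conclusions

We have studied robustly stable T-S delay plants with common input and output matrices and arbitrarily fast measured premises, together with free-order filters whose memberships are static. For rule differences of norm at most one and rank at most $r$, bounded gains, and $c\le p/2$, the worst-case price of using $c$ filter rules is of order $\min\{1,\sqrt{r\ln(2p/c)/c}\}$. Linear combinations of the plant memberships achieve this rate. Designs with a constant quadratic certificate can need exponentially more rules.

Fewer rules do not by themselves make a filter cheaper, because its order may have to grow as a power of $p$. The exact trade-off between rules and order is not determined here. Neither are the corresponding laws for rule-dependent input and output matrices or for premises with bounded rates.
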